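# Where Attention Settles: Hysteresis and Global Optimality for Pooled Concave Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization-minimization regularization solves weighted $\ell_1$ problems whose masks are computed from locally averaged filter responses. Its iterates accumulate at critical points of a nonconvex energy. We ask which critical points they select. We answer this for wide averaging windows, noisy locally stationary images, and cooperative filter banks, which include every bank governed by one mask. The answer depends on the window width $w$, the image side $n$, and the dimension $d$. If $\log n\ll w^d$, the optimal mask spreads from the places where the local problem is unambiguous. For saturating potentials, this amounts to hysteresis thresholding and takes order $n/w$ refinements. If $\log n\gg w^d$ and $d\ge2$, then generically every critical point is close to a global minimizer, however concave the potentials are. This fails for smaller images, in dimension one, and without averaging.

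## 1 Introduction

The recovery of an image from blurred and noisy data $y$ is commonly posed as the minimization of a data term plus a regularizer. Convex regularizers make the outcome predictable, but they shrink the structures that one wants to keep. Nonconvex ones reduce this bias. In exchange, the reconstruction is whichever critical point the algorithm finds.

Pourya, Neumayer, and Unser [1] introduced the energy
$$f(x)=\tfrac12\|Hx-y\|_2^2+\lambda\sum_{c=1}^{N_C}\big\langle \mathbf 1,\psi_c(B_c|W_cx|)\big\rangle, \tag{1}$$
with filters $W_c$, concave potentials $\psi_c$, and nonnegative normalized convolutions $B_c$, which we call *pooling*. Their majorization-minimization regularization (MMR) is the iteration
$$x_{k+1}=\operatorname*{argmin}_x\Big(\tfrac12\|Hx-y\|_2^2+\lambda\sum_c\langle\Lambda_c(x_k),|W_cx|\rangle\Big),\qquad \Lambda_c(x)=B_c^\top\psi_c'(B_c|W_cx|), \tag{2}$$
with default start $x_1=0$. For invertible $H$, they show that its accumulation points are critical. In their experiments, the masks $\Lambda_c$ pick up more structure at each step, and the result appears not to depend on the start.

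Pooling distinguishes (2) from plain reweighted $\ell_1$ minimization [2], yet it plays no role in this convergence theory. It lets one part of the image lower the mask of an adjacent part, which can then do the same. *How far does this attention spread, and which critical point does it select?*

**Outline and Contribution.** Section 2 specifies the model. In Section 3, we reduce (2) to a deterministic recursion for the pooled responses, with a one-step error that is uniform over all starts and iterations. Section 4 contains the answer.

- On images of moderate size, the optimal mask invades connected regions that contain an unambiguous point (Theorem 1). Isolated regions can keep a suboptimal mask forever (Theorem 2).
- For saturating potentials and any filter bank with one mask, weak structure is preserved when it is connected to strong structure, and is smoothed otherwise. Both thresholds are explicit (Theorem 3).
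- On exponentially large images with $d\geq2$, all critical points are nearly global minimizers (Theorem 4).

Section 5 gives examples and shows that the scale $\log n\asymp w^d$, the condition $d\ge 2$, and the pooling are all needed. We conclude in Section 6.

**Relation to Previous Work.** The guarantees beyond criticality that we know for such models keep the nonconvexity weak. The denoising energy is convex in [3], restricted strong convexity dominates the concavity in [4], and the attentive update is assumed to be contractive in [5]. We impose no bound on the concavity.

Our recursion has the form studied for spatially coupled codes. There, the invasion of the state of least potential is known as threshold saturation [6]. It was proved for general scalar chains in [7, 8] and treated in higher dimensions by a continuum approximation in [9]. Kasai [10] obtained it from a bounded seed for multidimensional codes on the erasure channel. In these works, the seed is designed into a homogeneous system. Here, the recursion must be derived from (2), it varies in space, and the seeds come from the image or the noise.

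We borrow the comparison of cell problems from stochastic homogenization [11], sliding barriers obtained by minimization from elliptic equations [12], and rare critical droplets from bootstrap percolation [13]. Hysteresis thresholding is due to Canny [14]. Blake and Zisserman [15] described a related tendency of the weak membrane.

## 2 Preliminaries

**Notation.** Images live on $\mathbb T_n=(\mathbb Z/n\mathbb Z)^d$, which has $N=n^d$ pixels. Pixel $j$ has position $j/n\in\Omega=(\mathbb R/\mathbb Z)^d$. Distances between pixels, positions, and vectors of $\mathbb R^{N_C}$ are in the maximum norm. Inequalities are component-wise. For a box $Q$, we set $\|v\|_Q^2=\operatorname{avg}_Q|v|^2$. Constants $C$ may change from line to line and never depend on $w$ or $n$.

An *orbit* is a solution of (2) with arbitrary $x_1$, which may depend on $y$. The critical points of [1] are the constant orbits, and they include the global minimizers.

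**Model.** We fix $\lambda,\sigma>0$ and $r\in\mathbb N$, and assume the following.

- **(A1)** $H$ and $W_c\neq0$ are convolutions with fixed kernels supported in $[-r,r]^d$. The frequency response of $H$ has no zeros. Each $W_c$ may be a bank of filters, in which case $|\cdot|$ is the pixel-wise Euclidean norm.
- **(A2)** $\psi_c(0)=0$, and $\psi_c'\colon[0,\infty)\to[0,1]$ is continuous, non-increasing, and eventually constant, with $\psi_c'(0)=1$.
- **(A3)** The kernel $b_c\ge0$ of $B_c$ sums to one and is supported in $[-w,w]^d$. Moreover, $\sum_j\max_{|i|\le q}|b_c(j+i)-b_c(j)|\le Cq/w$ for $1\le q\le w$.
- **(A4)** $y=Hx^\natural+\sigma\nu$ with $x^\natural_j=G\big(j/n,(z_{j+i})_{|i|\le r}\big)$. Here, $z$ and $\nu$ are independent standard white Gaussian fields, and $G$ is continuous and uniformly Lipschitz in its second argument.

All spline potentials of [1] satisfy (A2). One or two stacked box filters of width proportional to $w$ satisfy (A3). Assumption (A4) describes a texture, not necessarily Gaussian, whose statistics vary across the image.

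**Concave Conjugates.** We set $\psi_c(t)=t$ for $t<0$. Let $I_c$ be the range of $\psi_c'$ and $I=\prod_cI_c$. On $I_c$, the function $\psi_c^*(\ell)=\max_t(\psi_c(t)-\ell t)$ is convex, continuous, and strictly decreasing. It satisfies
$$\psi_c^*(\ell)+\ell t\ge\psi_c(t),\quad\text{with equality if and only if }\ell=\psi_c'(t). \tag{3}$$

**Gaussian Concentration.** An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies [16]
$$\operatorname{Var}F\le L^2,\qquad \mathbb P(F\ge\mathbb EF+u)\le e^{-u^2/(2L^2)}\quad(u\ge0). \tag{4}$$

## 3 MMR as a Spatially Coupled Recursion

### 3.1 The Mean Response

Let $Q$ be a box with periodic boundary conditions. For $v\in\mathbb R^Q$ and a mask $m\colon Q\to[0,1]^{N_C}$, let $x_Q(v,m)$ minimize
$$\tfrac12\|H(x-v)\|_2^2+\lambda\sum_c\langle m_c,|W_cx|\rangle. \tag{5}$$
The update (2) is the case $Q=\mathbb T_n$, $v=H^{-1}y$. The optimality condition reads
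$$H^\top H(x-v)+\lambda\sum_cW_c^\top(m_cp_c)=0,\qquad p_{c,j}\in\partial|\cdot|\big((W_cx)_j\big). \tag{6}$$
By Wiener's lemma, $H^{-1}$ has a summable kernel, so it is bounded on $\ell_2$ and $\ell_\infty$ uniformly in $Q$. Hence, (6) and the monotonicity of subdifferentials give
$$\|x_Q(v,m)-v\|_\infty\le C,\qquad \|x_Q(v,m)-x_Q(v',m')\|_Q\le C\big(\|v-v'\|_Q+\|m-m'\|_Q\big). \tag{7}$$

For a constant mask $\ell$, we define the mean response $g_Q(v,\ell)=\big(\operatorname{avg}_Q|W_cx_Q(v,\ell)|\big)_c$. First, we show that it hardly depends on the surroundings of $Q$.

**Lemma 1.** *Let $Q$ be a box with sides at least $q\ge r$ inside a larger periodic box $Q'$, and let $Q^+$ be its $r$-neighborhood. If $x=x_{Q'}(v,m)$ and $|m-\ell|\le\delta$ on $Q$, then*
$$\big|\operatorname{avg}_Q|W_cx|-g_{Q,c}(v,\ell)\big|\le C\sqrt\delta+Cq^{-1/2}(1+\|v\|_{Q^+}).$$

*Proof.* Let $x'=x_Q(v,\ell)$, with subgradients $p_c'$ in (6). Let $u$ equal $x-x'$ on $Q$ and zero elsewhere. By (7), $u$, $x-v$, and $x'-v$ are uniformly bounded.

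We pair both optimality conditions with $u$, move the adjoints onto $u$, and subtract. The convolutions on $Q$ and $Q'$ agree on the set $Q^\circ$ of pixels at distance more than $r$ from the complement of $Q$. The set $Q^+\setminus Q^\circ$ has at most $C|Q|/q$ pixels, each with a bounded contribution. Therefore,
$$\|Hu\|_2^2+\lambda\sum_c\sum_{j\in Q^\circ}\big\langle\ell_c(p_{c,j}-p'_{c,j})+(m_{c,j}-\ell_c)p_{c,j},\,(W_cu)_j\big\rangle\le C|Q|/q.$$
The first part of each summand is nonnegative, and the second is at least $-C\delta$. Thus, $\|u\|_Q^2\le C(\delta+1/q)$, which controls the difference of the responses on $Q^\circ$. By (7) and Cauchy–Schwarz, $Q\setminus Q^\circ$ contributes at most $Cq^{-1/2}(1+\|v\|_{Q^+})$ to either average. ∎

For $s\in\Omega$, let $v^s_j=G(s,(z_{j+i})_{|i|\le r})+\sigma(H^{-1}\nu)_j$ be the stationary field on $\mathbb Z^d$ with the statistics of position $s$.

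**Lemma 2.** *As the shortest side of $Q$ grows, $\mathbb E\,g_Q(v^s,\ell)$ converges uniformly to a continuous function $g(s,\ell)\ge0$ that is uniformly Lipschitz in $\ell$. The function $e(s,\ell)=\int_0^1\langle g(s,u\ell),\ell\rangle\,du$ is concave in $\ell$, with*
$$e(s,\ell')\le e(s,\ell)+\langle g(s,\ell),\ell'-\ell\rangle. \tag{8}$$

*Proof.* We fill a growing box $Q'$ with translates of $Q$, up to a vanishing fraction of its pixels. The second moments of $v^s$ are bounded. Hence, Lemma 1 with $\delta=0$ gives $\limsup_{Q'}|\mathbb Eg_{Q'}-\mathbb Eg_Q|\le Cq^{-1/2}$, which proves uniform convergence. The regularity follows from (7) and the mean-square continuity of $s\mapsto v^s_0$.

The optimal value of (5), divided by $\lambda|Q|$, is a minimum of affine functions of $\ell$. It vanishes at $\ell=0$ and has the continuous supergradient $g_Q$. Taking expectations and limits gives (8). ∎

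### 3.2 Evolution of the Masks

We fix $\bar t\ge\max(1,\sup g)$ such that all $\psi_c'$ are constant on $[\bar t,\infty)$. The *state* of an orbit is $t^k=\big(\min(B_c|W_cx_k|,\bar t)\big)_c$. With channel-wise notation, its mask is $B^\top\psi'(t^k)$. We compare the states with the recursion given by
$$\Phi_st=B\,g\big(s,B^\top\psi'(t)\big). \tag{9}$$
The value $(\Phi_st)_j$ only involves pixels within $2w$ of $j$. On constants, $\Phi_st=g(s,\psi'(t))$.

Two observations prepare for Section 4.3. First, some data enforce an extreme response for every mask. Let $\pi$ be the indicator of a sublattice of $Q$ with spacing $2r+1$. For large boxes, $\operatorname{avg}_Q|W_c\pi|$ is bounded away from zero. By (7), there is an amplitude $A$ such that
$$g_Q(v,\cdot)\ge\bar t\ \text{ if }\|v-A\pi\|_\infty\le1,\qquad\text{while always}\quad g_Q(v,\cdot)\le C\|v\|_\infty. \tag{10}$$

Second, let $v=H^{-1}y$ from now on. Its noise covariance is at least $\sigma_0^2\,\mathrm{Id}$ for a fixed $\sigma_0>0$. We may thus realize it as $v=v^0+\sigma_0\nu'$, with standard white noise $\nu'$ independent of $v^0$. Both $v$ and $v^0$ are $C$-Lipschitz functions of a standard Gaussian vector.

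Let $C_0=1+\max\big(A,\sup_{n,j}(\mathbb Ev_j^2)^{1/2}\big)$ and $\eta\in(0,1)$. For a box $Q\subset\mathbb T_n$, let $s_Q$ be the position of one of its corners. We call $Q$ *good from below* if $\|v\|_Q,\|v^0\|_Q\le C_0$ and $g_Q(v,\cdot)\ge g(s_Q,\cdot)-\eta/2$. It is *good from above* if the last condition is replaced by $g_Q(v,\cdot)\le g(s_Q,\cdot)+\eta/2$. It is *good* if it is both.

**Proposition 1.** *There is $C=C(\eta)$ such that, for $w\ge C$ and $n\ge Cw$, the torus splits into a grid of tiles with sides in $[w/C,w/4]$ and the following properties.*

*i) If all tiles that come within $2w$ of $j$ are good from below, then $t^{k+1}_j\ge(\Phi_{j/n}t^k)_j-\eta$ for all orbits and all $k$. If they are good from above, then $t^{k+1}_j\le(\Phi_{j/n}t^k)_j+\eta$. Both implications remain true if $g$ is replaced by the constant $0$ or $\bar t$.*

*ii) For any family $\mathcal F$ of tiles, the probability that none of them is good is at most $e^{-|\mathcal F|w^d/C}$.*

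*Proof.* We use sides in $[q,2q]$ with $q=\lceil\theta w\rceil$. We choose $\theta$ small, and then $w$ and $n/w$ large.

i) By (A3), the mask $m=B^\top\psi'(t^k)$ varies by at most $C\theta$ on each tile. Let $u=|W_cx_{k+1}|$, let $\bar u$ be its tile-wise average, and let $\xi_i=g_c(j/n,m_i)$. Lemma 1 with $\ell=m_i$ and the continuity of $g$ give $\bar u_i\ge\xi_i-3\eta/4$ on every tile that meets the pooling window of $j$.

Let $b^-_i$ be the minimum of $b_c(j-\cdot)$ over the tile of $i$. By (A3), it differs from $b_c(j-\cdot)$ by at most $C\theta$ in $\ell_1$. Since $u\geq 0$,
$$(B_cu)_j\ge\sum_ib_i^-u_i=\sum_ib_i^-\bar u_i\ge(B_c\xi)_j-\tfrac34\eta-C\theta\ge(B_c\xi)_j-\eta.$$
Clipping at $\bar t$ preserves this bound because $\xi\le\bar t$. For the upper bound, we use tile-wise maxima of the kernel. The argument applies unchanged to constant $g$.

ii) A tile that is not good has $Z_Q>\eta/2$, where
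$$Z_Q=\sup_\ell|g_Q(v,\ell)-g(s_Q,\ell)|+(\|v\|_Q-C_0+1)_++(\|v^0\|_Q-C_0+1)_+.$$
We couple $v$ and $v^{s_Q}$ by identifying their fields $z,\nu$ on a period centered at $Q$. Then $\mathbb E\|v-v^{s_Q}\|_Q\to0$ as $q/n\to0$, by the continuity of $G$ and the summability of $H^{-1}$. By (7) and Lemma 2, $\mathbb Eg_Q(v,\ell)-g(s_Q,\ell)$ is thus uniformly small.

By (4) and (7), the quantities $g_Q(v,\ell)$, $\|v\|_Q$, and $\|v^0\|_Q$ have variances $O(q^{-d})$. A finite net in $\ell$ now gives $\mathbb EZ_Q\le\eta/4$. Since the tiles are disjoint, $\sum_{Q\in\mathcal F}Z_Q$ is $C(|\mathcal F|/q^d)^{1/2}$-Lipschitz in the Gaussian variables. The claim follows from (4). ∎

We say that a statement holds *for moderate sizes* if there is $C$ such that it has probability at least $1-e^{-w^d/C}$ whenever $w\ge C$ and $Cw\le n\le e^{w^d/C}$. By a union bound over the tiles, for every $\eta$ and for moderate sizes,
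$$|t_j^{k+1}-(\Phi_{j/n}t^k)_j|\le\eta\qquad\text{for all orbits, all }k,\text{ and all }j. \tag{11}$$

### 3.3 Barriers

From now on, we assume that the channels *cooperate*.

- **(A5)** If $\ell\le\ell'$, then $g(s,\ell)\ge g(s,\ell')$.

This makes $\Phi_s$ order-preserving. By (8), it is automatic for $N_C=1$. It therefore holds for any filter bank with one mask, such as total variation in any dimension.

The local cost of a constant mask is
$$V(s,\ell)=e(s,\ell)+\sum_c\psi_c^*(\ell_c),\qquad\ell\in I. \tag{12}$$
An *equilibrium* at $s$ is a fixed point of $\ell\mapsto\psi'(g(s,\ell))$. By (3) and (8), this map strictly decreases $V(s,\cdot)$ except at equilibria. Hence, minimizers are equilibria, and so are all accumulation points of its iterates.

Let $D$ be the set of positions where $V(s,\cdot)$ has a unique minimizer $\ell^*(s)$. On $D$, the function $t^*(s)=g(s,\ell^*(s))$ is continuous, and $\ell^*=\psi'(t^*)$.

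**Lemma 3.** *Let $s\in D$ and $\varepsilon>0$. There are $\gamma\in(0,\varepsilon]$, $R$, and $L$ such that, for every $w$, there exist $(L/w)$-Lipschitz maps $\varphi^\pm\colon\mathbb Z^d\to\mathbb R^{N_C}$ with*

*a) $\varphi^-\le t^*(s)-\gamma$, $\ \varphi^+\ge t^*(s)+\gamma$, and $|\varphi_0^\pm-t^*(s)|\le\varepsilon$;*

*b) $\Phi_s\varphi^-\ge\varphi^-+\gamma$ and $\Phi_s\varphi^+\le\varphi^+-\gamma$;*

*c) $\varphi^-_j\le0$ and $\varphi_j^+\ge\bar t$ for $|j|\ge Rw$.*

*Proof.* We work on the torus $[-Rw,Rw)^d$. Let $\kappa_j$ equal $\gamma$ for $|j|\le(R-4)w$, equal $\bar t$ for $|j|\ge(R-3)w$, and be affine in $|j|$ in between. Let $a$ minimize
$$\mathcal E(a)=\operatorname{avg}_j\Big(e\big(s,(B^\top a)_j\big)+\sum_c\big(\psi_c^*(a_{c,j})-\kappa_ja_{c,j}\big)\Big)$$
among the $I$-valued maps with $a\ge\ell^*$. Set $\varphi=Bg(s,B^\top a)-\kappa$.

By (A5), $\varphi\le t^*-\gamma$, so that $a'=\psi'(\varphi)$ is feasible. By (8),
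$$\mathcal E(a')-\mathcal E(a)\le\operatorname{avg}\sum_c\big(\psi_c^*(a'_c)+a_c'\varphi_c-\psi_c^*(a_c)-a_c\varphi_c\big).$$
By (3), the right-hand side is negative unless $a'=a$. Thus, $a=\psi'(\varphi)$ and $\Phi_s\varphi=\varphi+\kappa$.

Next, $\mathcal E(a)\le\mathcal E(\ell^*)$ and Jensen's inequality for $\psi_c^*$ give
$$\operatorname{avg}V(s,B^\top a)\le V(s,\ell^*)+N_C\operatorname{avg}\kappa,\qquad\operatorname{avg}\kappa\le\gamma+4d\bar t/R.$$
The minimizer $\ell^*$ is unique and $I$ is compact. Hence, $\operatorname{avg}|B^\top a-\ell^*|\to0$ as $\gamma\to0$ and $R\to\infty$, uniformly in $w$. The same follows for $\operatorname{avg}|\varphi-t^*|$. We fix $\gamma$ and $R$ so that some pixel $j_0$ with $|j_0|\le(R-4)w$ satisfies $|\varphi_{j_0}-t^*|\le\varepsilon$.

For $|j|\ge(R-3)w$, we have $\varphi_j\le0$ and thus $a_j=1$. We extend $a$ by $1$ and $\kappa$ by $\bar t$ to $\mathbb Z^d$, and define $\varphi$ by the same formula. It is unchanged for $|j|<(R-3)w$ and nonpositive elsewhere, so $a=\psi'(\varphi)$ still holds. The Lipschitz bound follows from (A3). Moving $j_0$ to the origin and doubling $R$ gives $\varphi^-$.

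For $\varphi^+$, we reverse the sign of $\kappa$, impose $a\le\ell^*$, and extend $a$ by $\psi'(\bar t)$. ∎

The margin $\gamma$ absorbs the error in (11) and leaves room to move the barriers. We regard states as periodic functions on $\mathbb Z^d$.

**Lemma 4.** *Suppose that $t^k\ge\varphi^-_{\cdot-i}$ and $|i'-i|\le\gamma w/(2L)$. If $t_j^{k+1}\ge(\Phi_st^k)_j-\gamma/2$ for $|j-i'|\le Rw$, then $t^{k+1}\ge\varphi^-_{\cdot-i'}$. The symmetric statement holds for $\varphi^+$.*

*Proof.* For $|j-i'|\ge Rw$, we use c) and $0\le t^{k+1}\le\bar t$. At the other pixels,
$$t_j^{k+1}\ge(\Phi_s\varphi^-)_{j-i}-\gamma/2\ge\varphi^-_{j-i}+\gamma/2\ge\varphi^-_{j-i'}.\qquad∎$$

An open cube $U\subset\Omega$ centered at $s$ is *admissible* if $|g(s',\cdot)-g(s,\cdot)|\le\gamma/4$ on the doubled cube. Suppose that (11) holds with $\eta\le\gamma/4$, and that $w$ and $n/w$ are large. Then Lemma 4 moves a barrier between any two pixels of $U$ in $O(n/w)$ steps. With $i'=i$, it keeps the barrier there forever.

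## 4 Selection of the Critical Point

### 4.1 Images of Moderate Size

An *anchor* is a position with only one equilibrium. A compact set $\Gamma\subset\Omega$ is *gapped* if there is $\alpha>0$ such that, at each $s\in\Gamma$, only one equilibrium satisfies $V(s,\ell)\le\min V(s,\cdot)+\alpha$. Such a set lies in $D$, but it may carry any number of suboptimal equilibria.

**Theorem 1.** *Let $\Gamma$ be a connected gapped set that contains an anchor, and let $\varepsilon>0$. For moderate sizes, every orbit satisfies*
$$|t_j^k-t^*(s)|\le\varepsilon\qquad\text{for all }k\ge Cn/w,\quad s\in\Gamma,\quad|j/n-s|\le1/C.$$

*Proof.* By uniform continuity, there is $\delta>0$ such that $V(s,\psi'(t^*(s)\pm\delta))\le\min V(s,\cdot)+\alpha$ on $\Gamma$. Since $V$ decreases along the iterates, $\Phi_s^k(t^*(s)\pm\delta)\to t^*(s)$. At the anchor, $\Phi_s^kt\to t^*(s)$ for every constant $t$. We may assume that $2\varepsilon\le\delta$.

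For each $s\in\Gamma$, we take barriers with parameters $\gamma_s,R_s$. We also take an admissible cube $U_s$ with $|t^*-t^*(s)|\le\gamma_s/2$ on $U_s\cap\Gamma$. We keep a finite subcover of $\Gamma$ and work on the event (11), with $\eta\le\min\gamma_s/4$ to be decreased finitely often. We call $U_s$ *settled* if $|t_j^k-t^*(s)|\le\varepsilon$ for all $j/n\in U_s$ and $k\ge Cn/w$.

We claim that $U_s$ is settled if it contains a point $s'\in\Gamma$ that is the anchor or lies in a settled cube. In the first case, set $t^-=0$ and $t^+=\bar t$. In the second, set $t^\pm=t^*(s')\pm\delta$. Either way, $t^-\le t^k\le t^+$ on a fixed neighborhood of $s'$ for $k\ge Cn/w$.

Choose $k_0$ with $|\Phi_{s'}^{k_0}t^\pm-t^*(s')|<\gamma_s/2$. For small $\eta$, this also holds for the iterates of $\Phi_{s'}\pm2\eta$. Let $i$ be a pixel nearest to $ns'$. For large $n/w$, (11) holds with $\Phi_{s'}$ and error $2\eta$ within distance $(R_s+2k_0)w$ of $i$. After $k_0$ further steps, monotonicity thus gives
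$$|t_j^k-t^*(s)|\le\gamma_s\qquad\text{for }|j-i|\le R_sw.$$
By a) and c), $\varphi^-_{\cdot-i}\le t^k\le\varphi^+_{\cdot-i}$. We move both barriers to an arbitrary pixel of $U_s$ and keep them there. Then a) proves the claim.

Since $\Gamma$ is connected, finitely many applications of the claim settle all cubes. A Lebesgue number of the cover gives the assertion with $2\varepsilon$ in place of $\varepsilon$. ∎

**Remark 1.** Theorem 1 applies to constant orbits. Near $\Gamma$, all critical points therefore have almost the same masks as the global minimizers.

Next, we show that attention does not cross regions where it is unprofitable.

**Theorem 2.** *Let $K\subset\Omega$ be compact, and let $\tau\in[0,\infty)^{N_C}$ satisfy $\Phi_s\tau<\tau$ for all $s\in K$. For moderate sizes, the orbit with $x_1=0$ satisfies $t_j^k\le\tau$ for all $j/n\in K$ and*
$$k\le\frac n{2w}\operatorname{dist}(j/n,\Omega\setminus K).$$
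*If also $\partial K\subset D$ and $t^*<\tau$ on $\partial K$, then the bound holds for all $k$.*

*Proof.* We take $\eta$ with $\Phi_s\tau+\eta\le\tau$ on $K$. Suppose that $j/n\in K$ and that $t^k\le\tau$ within $2w$ of $j$. Then (11) gives $t_j^{k+1}\le\tau$. As $t^1=0$, the first claim follows by induction.

For the second, we cover $\partial K$ by finitely many admissible cubes whose barriers satisfy $\varphi_0^+\le\tau$, and decrease $\eta$ accordingly. We have $t^1\le\varphi^+_{\cdot-i}$ for every $i$. Lemma 4 with $i'=i$ thus gives $t_i^k\le\tau$ for all $k$ and all pixels of these cubes. For large $n/w$, every other pixel of $K$ has its $2w$-neighborhood in $K$, and the same induction applies. ∎

### 4.2 Hysteresis Thresholding

Let $N_C=1$. We consider a saturating potential, with $\psi'=1$ on $[0,\tau]$ and $\psi'=0$ on $[\tau',\infty)$, where $0<\tau<\tau'$. We define two scores,
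$$S(s)=g(s,1),\qquad M(s)=e(s,1)=\int_0^1g(s,\ell)\,d\ell\ \ge S(s).$$
Both describe the convex reconstruction with unit mask. The score $S$ is its mean response. The score $M$ adds its mean squared residual, divided by $2\lambda$.

Let $\mathcal A^-$ be the union of the connected components of $\{M>\tau'\}$ that meet $\{S>\tau'\}$. Let $\mathcal A^+$ be the union of the components of $\{M\ge\tau\}$ that meet $\{S\ge\tau\}$. As $\tau'\downarrow\tau$, the two rules differ only in the treatment of ties.

**Theorem 3.** *Let $E\subset\Omega$ be compact. For moderate sizes, the following holds.*

*i) If $E\subset\mathcal A^-$, then every orbit has mask $0$ on $E$ for all $k\ge Cn/w$.*

*ii) If $E\cap\mathcal A^+=\emptyset$, then the orbit with $x_1=0$ has mask $1$ on $E$ for all $k$.*

*iii) If $E\subset\{S<\tau\}$, then this orbit has mask $1$ on $E$ for all $k\le n/(Cw)$.*

*Proof.* By compactness, it suffices to treat a neighborhood of each $s\in E$. The slopes of $\psi^*$ lie in $[-\tau',-\tau]$, and $e(\cdot,\ell)\ge\ell M$ by concavity. Hence,
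$$V(\cdot,\ell)-V(\cdot,0)\ge\ell(M-\tau'),\qquad V(\cdot,\ell)-V(\cdot,1)\ge(1-\ell)(\tau-M). \tag{13}$$

i) Let $\Gamma\subset\{M>\tau'\}$ be a path from $s$ to a point with $S>\tau'$. At that point, $g>\tau'$ for all masks, so it is an anchor. On $\Gamma$, we have $\ell^*=0$ by (13), and $t^*=g(\cdot,0)\ge M>\tau'$. By continuity, some interval $(0,\delta]$ contains no equilibrium at any point of $\Gamma$. Together with (13), this shows that $\Gamma$ is gapped. Theorem 1 gives $t^k>\tau'$ near $s$, so the mask vanishes there.

ii) Let $F=\{M\ge\tau\}$. We seek a compact neighborhood $K\subset\{S<\tau\}$ of $s$ whose boundary misses $F$. If $s\notin F$, a small cube will do.

Otherwise, the component of $s$ in $F$ misses the compact set $\{S\ge\tau\}$. In a compact metric space, each component is the intersection of its closed-and-open neighborhoods. Hence, some relatively closed-and-open $F_0\subset F$ contains $s$ and misses $\{S\ge\tau\}$. We take for $K$ a small closed neighborhood of $F_0$.

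On $K$, we have $\Phi_{s'}\tau=S(s')<\tau$. On $\partial K$, (13) gives $\ell^*=1$ and $t^*=S<\tau$. The second part of Theorem 2 applies.

iii) We apply the first part of Theorem 2 to a small cube around $s$. ∎

**Remark 2.** By iii), a bounded number of refinements only detects the set $\{S\geq\tau\}$. On $\mathcal A^-\cap\{S<\tau\}$, order $n/w$ refinements are both necessary and sufficient.

**Remark 3.** Without (A5), estimate (11) still holds. Let $g_c^-(s,\ell_c)$ and $g_c^+(s,\ell_c)$ be the minimum and maximum of $g_c$ over the other mask entries. Both are non-increasing by (8), and their scalar recursions bound channel $c$ from below and above. Our proofs treat the two bounds separately. Thus, Theorem 3 holds for every saturating channel of an arbitrary multi-mask model, with the scores of $g_c^-$ in i) and those of $g_c^+$ in ii) and iii).

### 4.3 Large Images

On larger images, (11) fails at rare places. These can start a front, but they can also obstruct one. For $d\ge2$, the front passes around the obstructions, so that neither an anchor nor a gap is needed.

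**Theorem 4.** *Let $d\ge2$, let $D$ have full measure, and let $\varepsilon>0$. There is $C$ such that, for $w\ge C$ and $n\ge e^{Cw^d}$, the following holds with probability at least $1-\varepsilon$. Every orbit and every global minimizer $\hat x$ satisfy*
$$\|x_k-\hat x\|_2^2\le\varepsilon N,\qquad f(x_k)\le f(\hat x)+\varepsilon N\qquad\text{for all }k\ge e^{Cw^d}.$$
*In particular, both bounds hold for every critical point.*

*Proof.* Fix $s\in D$, barriers of accuracy $\varepsilon<1$, an admissible cube $U$, and $\eta=\gamma/4$. Let $j/n\in U$. We first show that, with probability tending to one as $w\to\infty$, uniformly in $j$ and $n\ge e^{Cw^d}$, all orbits satisfy
$$|t_j^k-t^*(s)|\le\varepsilon\qquad\text{for }k\ge e^{Cw^d}. \tag{14}$$

*Seeds.* We group the tiles into a grid of blocks with sides between $(2R+6)w$ and $Cw$. A block is *open* if its tiles are good from below. It is *clear* if it and its $3^d-1$ neighbors are open. It is a *seed* if each of its tiles satisfies $\|v^0\|_Q\le C_0$ and $\|v-A\pi\|_\infty\le1$. By (10), seeds are open.

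Given $v^0$, the data on distinct blocks are independent Gaussians. If the bounds on $v^0$ hold in a block, the Gaussian density shows that it is a seed with probability at least $\beta=e^{-C_1w^d}$, for some constant $C_1$. Hence, given $v^0$ and the set of open blocks, the open blocks are seeds independently, each with probability at least $\beta$.

*Paths.* Let $J=\lceil\beta^{-2}\rceil$. Consider a planar square of $(2J+1)^2$ blocks centered at the block of $j$. For large $C$, this square and its neighbors lie in the doubled cube.

Suppose that no path of clear blocks joins the center to the boundary of the square. By planar duality [17], either the center is not clear, or it is surrounded by a circuit of non-clear blocks, with diagonal steps allowed. There are at most $l8^l$ such circuits of length $l$, where we count the center as a circuit of length one. Each circuit forces at least $l/3^d$ tiles, among $Cl$ given ones, not to be good. By Proposition 1 ii), the probability of this event is at most
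$$\sum_{l\ge1}l\,8^l\,2^{Cl}e^{-lw^d/C}\longrightarrow0.$$
Otherwise, we select a self-avoiding path as a function of the set of open blocks. It has at least $J$ blocks, so it contains a seed with conditional probability at least $1-e^{-1/\beta}$.

*Sliding.* Let $i$ be a central pixel of this seed. By (10) and Proposition 1 i) with the constant $\bar t$, every orbit has $t^2\ge\bar t-\eta\ge t^*(s)-\gamma$ within $Rw$ of $i$. Thus, $t^2\ge\varphi^-_{\cdot-i}$.

The error bound required in Lemma 4 holds around every pixel of a clear block. We move the barrier along the path to $j$ in $O(J^2)$ steps and keep it there. This proves the lower bound in (14). For the upper bound, we use $\varphi^+$, tiles that are good from above, and seeds with $\|v\|_\infty\le\eta/C$.

*Conclusion.* Finitely many cubes $U$ cover $\Omega$ up to measure $\varepsilon$. We call a pixel exceptional if it is uncovered or violates (14). For large $w$, the expected fraction of exceptional pixels is at most $2\varepsilon$. By Markov's inequality, their fraction is at most $2\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$.

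Since $\hat x$ is a constant orbit, its state differs from $t^k$ by at most $2\varepsilon$ at all other pixels. The $\psi_c'$ are bounded and uniformly continuous, and $\|B_c\|_2\le1$. Hence, the masks are close in mean square. By (7), $\|x_{k+1}-\hat x\|_2^2\le\omega(\varepsilon)N$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Finally, both images lie in $\{x:\|x-v\|_\infty\le C\}$, where $f$ is $C\sqrt N$-Lipschitz. As $\varepsilon$ was arbitrary, the proof is complete. ∎

**Remark 4.** The condition on $D$ is generic. The learnable scales of [1] replace $\psi_c'$ by $\psi_c'(\varrho_c\,\cdot)$, which divides $\psi_c^*$ by $\varrho_c$. For fixed $s$, the minimum of $V$ is concave in $(1/\varrho_c)_c$, and thus differentiable almost everywhere. At such points, all minimizers share the values $\psi_c^*(\ell_c)$, so they coincide. By Fubini's theorem, $D$ has full measure for almost all scales.

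## 5 Examples

### 5.1 A Double Threshold on Contrast

Let $H=W=\mathrm{Id}$ and $x_j^\natural=a(j/n)z_j$ with continuous $a$. At position $s$, the data are distributed as $Y\sim\mathcal N(0,\varsigma^2)$, with contrast $\varsigma=(a(s)^2+\sigma^2)^{1/2}$. Then,
$$S=\mathbb E(|Y|-\lambda)_+,\qquad M=S+\frac{\mathbb E\min(Y^2,\lambda^2)}{2\lambda}.$$
Both scores increase with $\varsigma$, so Theorem 3 is Canny's rule applied to the contrast. As $\tau/\lambda\to0$, the solutions of $S=\tau$ and $M=\tau$ satisfy
$$\varsigma_{\rm high}\sim\frac{\lambda}{\sqrt{2\log(\lambda/\tau)}},\qquad\varsigma_{\rm low}\sim\sqrt{2\lambda\tau}.$$
Their ratio is unbounded. Texture that is attached to strong structure can thus be preserved at an arbitrarily small fraction of the contrast that it needs in isolation.

### 5.2 Sharpness of Theorem 4

Let $H=W=\mathrm{Id}$, $x_j^\natural=\operatorname{clip}_{[0,1]}(z_j)$, $\lambda=2$, and $\sigma=10^{-3}$. We take a saturating potential with $\tau=0.01$ and $\tau'=0.02$.

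**Proposition 2.** *This model has $D=\Omega$. Nevertheless, with probability tending to one, the orbit with $x_1=0$ satisfies $f(x_k)\ge\min f+0.03N$ for all $k\ge2$ in each of the following cases:*

*i) the size is moderate and $w\to\infty$;*

*ii) $B=\mathrm{Id}$ and $n\to\infty$;*

*iii) $d=1$, $B$ is the box filter on $[-w,w]$, $w\to\infty$, and $n>2w$ is arbitrary.*

*Proof.* Since $\mathbb P(z_j\ge1)>0.158$, we have $\mathbb E\min(y_j^2,4)\ge0.15$. Thus, $M>\tau'$ and $D=\Omega$ by (13). Further, $(|y_j|-2)_+\le\sigma|\nu_j|$, so that $S<\tau$.

We have $\min f\le f(y)\le\lambda\tau'N=0.04N$. A pixel with unit mask contributes $\frac12\min(y_j^2,4)\le2$ to the next data term. By the law of large numbers, it suffices to show that $99.9\%$ of the pixels keep the unit mask forever. In case i), this follows from Theorem 3 ii). In case ii), every pixel with $|y_j|\le2$ keeps it.

In case iii), an *obstacle* is a run of $4w$ pixels with $|y_j|\le\tau$. A given run is an obstacle with probability at least $4^{-4w}\ge e^{-6w}$. Since $|x_k|\le|y|$, its middle $2w$ pixels always have $t^k\le\tau$.

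A *nucleus* is a pixel with $\big(B(|y|-2)_+\big)_j>\tau$. As $\mathbb Ee^{|\nu_j|}<3$, a given pixel is a nucleus with probability at most $(3e^{-10})^{2w+1}\le e^{-17w}$. If $j$ is not a nucleus and $t^k\le\tau$ within $2w$ of $j$, then $t_j^{k+1}\le\tau$.

For $n\le e^{11w}$, there is no nucleus with probability tending to one, and we are done. For larger $n$, with probability tending to one, a given pixel has an obstacle on each side within distance $e^{10w}$ and no nucleus in that range. By induction, $t^k\le\tau$ between these obstacles for all $k$, so the pixel keeps the unit mask. Markov's inequality concludes the proof. ∎

## 6 Conclusion

Pooling changes which critical points exist and which of them MMR finds. On images of moderate size, attention spreads from unambiguous structure through connected regions where it lowers the energy. On exponentially large images in dimension at least two, the noise supplies the seeds, and only nearly optimal critical points remain.

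These results are asymptotic in the pooling width, their constants are not explicit, and they require an invertible convolution $H$. For non-cooperative channels, we obtain the recursion (11) and the bounds of Remark 3, but no exact selection rule. That case remains open, as do undersampled measurements.
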